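# Lower Bounds for the Iterative Computation of Optimal $H^1$-Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract** The relaxed fixed point iteration of Ito and Kunisch for control by $H^1$-obstacles is analyzed in function space, in any dimension. We treat the Laplacian with a tracking cost, and obstacles that are only required to be nonnegative on the boundary. If the optimal obstacle is nonzero and its state lies strictly below the target, then no fixed relaxation parameter $\gamma$ gives convergence to it: the $H^1$-error is infinitely often at least of order $\gamma\sqrt{\log(2/\gamma)}$. If the unconstrained state also lies strictly below the target and the iteration starts at zero, then no sequence of parameters gives the rate $o(\sqrt{\log k}/k)$. In this case both bounds persist, and are attained, when the search directions may be evaluated at arbitrary nonnegative obstacles.

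**Keywords** Obstacle control, lower bounds, balayage, irregularities of distribution.

## 1 Introduction

We ask how fast an optimal obstacle can be computed by the algorithm of Ito and Kunisch [IK]. Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected Lipschitz domain. We write
$$V=H_0^1(\Omega),\quad X=H^1(\Omega),\quad H=L^2(\Omega),\quad X_+=\{\psi\in X:\psi\ge0\text{ on }\partial\Omega\},$$
with $|v|_V=|\nabla v|_H$ and with $(\cdot,\cdot)$ the inner product of $H$. Fix $f,y_d\in H$ and $\alpha>0$. For $\psi\in X_+$ the state $y=S\psi\in V$ is determined by
$$y\le\psi,\qquad(\nabla y,\nabla(v-y))\ge(f,v-y)\quad\text{for all }v\in V\text{ with }v\le\psi,\tag{1.1}$$
and the control problem is
$$(P)\qquad\min\ \hat J(\psi)=\tfrac12|S\psi-y_d|_H^2+\tfrac\alpha2|\psi|_X^2\quad\text{over }\psi\in X_+ .$$
The theory in [IK] also imposes a bound $\Delta\psi+f\le\bar\lambda$, which the algorithm does not enforce. The solutions considered below satisfy this bound for suitable $\bar\lambda\in H$.

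One step of the algorithm goes as follows. Given $\psi$, compute $y=S\psi$ and the inactive set $\mathcal I=\{y<\psi\}$. Then determine $p$, $\mu$ and $T\psi$ from
$$\begin{cases}-\Delta p=y_d-y\ \text{ in }\mathcal I,\qquad p=0\ \text{ outside }\mathcal I,\\ \mu=y_d-y+\Delta p\ \text{ in }\Omega,\\ \alpha(T\psi,\phi)_X=\int_\Omega\phi\,d\mu\ \text{ for all }\phi\in X.\end{cases}\tag{1.2}$$
In Section 2 these equations are given a meaning without any regularity of $\mathcal I$. The iteration, without its stopping test, is
$$\psi_{k+1}=(1-\gamma_k)\psi_k+\gamma_kT\psi_k,\qquad\gamma_k\in(0,1].\tag{1.3}$$
In [IK] the parameter is fixed. Convergence, the role of strict complementarity and the choice of the parameter are left open in [IK, Remark 4.1(vii)].

We shall also consider the more general scheme
$$\psi_{k+1}=(1-\gamma_k)\psi_k+\gamma_kT\chi_k,\qquad\gamma_k\in(0,1],\quad0\le\chi_k\in X.\tag{1.4}$$
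Here $\gamma_k$ and $\chi_k$ may be selected by any rule, even one that knows the solution.

Some related work should be mentioned. Existence and optimality conditions for control by obstacles are studied in [ALY, AL, BL]. Finite element error estimates for a penalized problem are given in [DG]. The mesh dependence found in [PH] concerns the active set method, which serves as inner solver for (1.1), whereas here (1.1) is solved exactly. We know of no earlier analysis of (1.3).

In the convex case (1.3) is a subgradient method. The classical lower bounds for such methods [NY] use specially constructed functionals, and the slow example in [G] for the related herding iteration [BLO] uses a specially constructed kernel. Our bounds hold for every instance of $(P)$ that satisfies a sign condition. The order $\sqrt{\log k}/k$ is the one in the theorem of Roth [R] and Proinov on the $L^2$-discrepancy of sequences in an interval, see [DP].

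The approach is as follows. The optimal multiplier is a function in $H$, while the measure $\mu$ in (1.2) has a concentrated part on the boundary of $\mathcal I$. The iteration must therefore equidistribute such measures, and an argument of Roth type limits how well this can be done.

The difficulty is that the sets $\mathcal I$ are arbitrary. They may be finely perforated [CM], and for $n\ge3$ their harmonic measure may have dimension larger than $n-1$ [W]. Theorem 3.2 shows that, apart from two degenerate cases, $\mu$ nevertheless has at least as much short range energy as a surface measure, uniformly in $\mathcal I$.

Let $G=(-\Delta)^{-1}:V^*\to V$, and let $y_0=Gf$ be the unconstrained state. We use two hypotheses.

**(H1)** $\psi^*\neq0$ is a local solution of $(P)$, and $y^*=S\psi^*$ satisfies $y^*<y_d$ a.e.

**(H2)** $y_0<y_d$ a.e., and $y_0>0$ on a set of positive measure.

It is shown in Section 2 that (H2) implies (H1), and that under (H1) the obstacle $\psi^*$ is the unique global solution. The inequality in (H1) is the one observed numerically in [IK, Example 1]. We set
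$$e_k=|\psi_k-\psi^*|_X .$$
In the following theorems $c,C>0$ depend only on $\Omega,f,y_d,\alpha$.

**Theorem 1.1** *Assume (H1). If $\psi_1,\dots,\psi_{N+1}\in X_+$ satisfy (1.3), then*
$$\max_{1\le k\le N+1}e_k\ \ge\ c\,\min\Big(1,\sum_{k=1}^N\gamma_k\Big)\frac{\sqrt{\log(N+1)}}{N}.\tag{1.5}$$
*In particular, every sequence in $X_+$ generated with a fixed parameter $\gamma\in(0,1]$ satisfies*
$$\limsup_{k\to\infty}e_k\ge c\,\gamma\sqrt{\log(2/\gamma)}.\tag{1.6}$$

For the scheme (1.4) we determine the exact orders.

**Theorem 1.2** *Assume (H2).*

*(a) The distance in $X$ from $\psi^*$ to the set of convex combinations of $k$ elements $T\chi$, $0\le\chi\in X$, lies between $c/k$ and $C/k$.*

*(b) Every sequence (1.4) with $\psi_1=0$, and in particular every sequence (1.3) with $\psi_1=0$, satisfies*
$$\limsup_{k\to\infty}\frac{k}{\sqrt{\log k}}\,e_k\ge c .$$
*For $\gamma_k=1/k$ and suitable $\chi_k$ one has $e_k\le C\sqrt{\log k}/k$ for all $k\ge2$.*

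*(c) Every sequence (1.4) with fixed $\gamma$ satisfies (1.6). For suitable $\chi_k$ one has $\limsup e_k\le C\gamma\sqrt{\log(2/\gamma)}$.*

Thus linear convergence cannot be obtained by choosing new convex weights for all earlier directions either.

**Remark 1.1** The obstacles $\chi_k$ that attain the bounds are constructed from the solution. They prove sharpness for (1.4), but they do not define a practical method. For (1.3) itself we prove, under (H2) and for $\psi_1\geq 0$, the upper bounds $Ck^{-1/2}$ and $C\sqrt\gamma$ (Theorem 2.3). We do not decide whether (1.3) attains the lower bounds. All results concern the iteration in function space and make no assertion about a fixed grid.

## 2 Optimality system and upper bounds

Sobolev functions are identified with their quasi-continuous representatives. We use the following standard facts, see [BS, T].

- A nonnegative element of $V^*$ is a Radon measure on $\Omega$ which vanishes on sets of capacity zero and acts on $V$ by integration.
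- Among the $z\in V$ with $z\le\psi$ and $-\Delta z\le f$, the state $S\psi$ is the largest. It is the only one for which the measure $f+\Delta z$ is concentrated on $\{z=\psi\}$.

In particular $S$ is monotone and $S\psi\le y_0$. Moreover
$$|S\psi-S\chi|_H\le C|\psi-\chi|_X\quad\text{for }\psi,\chi\in X_+.\tag{2.1}$$
To see this, let $R$ minimize the Dirichlet integral among the majorants of $|\psi-\chi|$ with the same trace. Then $R$ is superharmonic and $|R|_X\le C|\psi-\chi|_X$. The function $z=(S\psi-S\chi-R)^+\in V$ vanishes where $S\chi=\chi$. Hence $|z|_V^2\le(f,z)-(f,z)-(\nabla R,\nabla z)\le0$. By symmetry $|S\psi-S\chi|\le R$.

For a quasi-open set $O\subset\Omega$ let $V(O)$ be the closed subspace of those $v\in V$ which vanish quasi-everywhere outside $O$. For $\beta\in H$ define $p_O(\beta)\in V(O)$ and the balayage $\mu_O(\beta)\in V^*$ by
$$(\nabla p_O(\beta),\nabla v)=(\beta,v)\ \text{ for all }v\in V(O),\qquad\mu_O(\beta)=\beta+\Delta p_O(\beta).\tag{2.2}$$
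Thus $p_O(\beta)$ is the orthogonal projection of $G\beta$ onto $V(O)$, and $\mu_O(\beta)$ vanishes on $V(O)$. The following properties are classical.

**Lemma 2.1** *Let $\beta\ge0$ and $O\subset O'$. Then $0\le p_O(\beta)\le p_{O'}(\beta)$ and $\mu_O(\beta)\ge0$. For every harmonic $q\in X$ with $q\ge0$,*
$$\int_\Omega q\,d\mu_{O'}(\beta)\le\int_\Omega q\,d\mu_O(\beta)\le(\beta,q).\tag{2.3}$$
*For every $\beta\in H$, integration against $\mu_O(\beta)$ defines an element of $X^*$ of norm at most $C|\beta|_H$, with $C$ independent of $O$.*

*Proof.* We omit the argument $\beta$. Testing with $p_O^-$ and with $(p_O-p_{O'})^+$ gives the first claim. For $0\le v\in V$ and $m>0$ we have $\min(v,mp_O)\in V(O)$, so that
$$\langle\mu_O,v\rangle=\langle\mu_O,(v-mp_O)^+\rangle\ge-(\nabla p_O,\nabla(v-mp_O)^+)\ge-\frac{|v|_V^2}{4m}.$$
Thus $\mu_O\ge0$.

The functions $q_m=\min(q,mG1)\in V$ are superharmonic and increase to $q$. Hence $\langle\mu_O-\mu_{O'},q_m\rangle=(\nabla(p_{O'}-p_O),\nabla q_m)\ge0$. Since $\mu_\emptyset=\beta$, monotone convergence gives (2.3).

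Finally, by extending the traces of $\phi^\pm$ harmonically, every $\phi\in X$ can be written as
$$\phi=v+q^{(1)}-q^{(2)},\qquad v\in V,\quad q^{(i)}\ge0\text{ harmonic},\tag{2.4}$$
with all norms bounded by $C|\phi|_X$. This proves the last claim for $\beta\ge0$, and by linearity for all $\beta$. □

Let $L:X\to X^*$ be the Riesz map. The precise meaning of (1.2) is
$$\alpha LT\psi=\mu_{\{S\psi<\psi\}}(y_d-S\psi).$$

**Theorem 2.2** *Let $\psi^*$ be a local solution of $(P)$ with $b:=y_d-y^*>0$ a.e. Put*
$$w^*=\psi^*-y^*,\qquad\lambda^*=f+\Delta y^*,\qquad\mu^*=\alpha L\psi^*,\qquad p^*=G(b-\mu^*).$$

*(a) We have $\psi^*\ge0$, $\mu^*\in H$, and*
$$\mu^*\ge0,\qquad\mu^*w^*=0,\qquad p^*\ge0,\qquad\langle\lambda^*,p^*\rangle=0.\tag{2.5}$$
*In particular $\Delta\psi^*+f\le\bar\lambda$ whenever $\bar\lambda\ge f+\psi^*$.*

*(b) $\hat J(\psi)\ge\hat J(\psi^*)+\frac\alpha2|\psi-\psi^*|_X^2$ for all $\psi\in X_+$.*

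*(c) If $\psi^*\ne0$, then $\{\mu^*>0\}$ and $\{\mu^*=0\}$ both have positive measure.*

*Proof.* (a) Suppose that $(z,\phi)\in V\times X$ satisfies $y^*+tz\le\psi^*+t\phi$ and $-\Delta(y^*+tz)\le f$ for small $t>0$. Then $S(\psi^*+t\phi)\ge y^*+tz$. By (2.1) the tracking term changes by at most $-t(b,z)+Ct^2$, and therefore
$$\langle\mu^*,\phi\rangle\ge(b,z).\tag{2.6}$$
Taking $z=0$, first with $\phi\ge0$ and then with $\phi=-w^*$, we find that $\mu^*$ is a nonnegative functional on $X$ with $\langle\mu^*,w^*\rangle=0$. Testing with $(\psi^*)^-$ gives $\psi^*\ge0$.

Next we prove an estimate of Lewy–Stampacchia type. Let $\phi\in X$ with $0\le\phi\le m_0\psi^*$. For $m\ge m_0$ the function $\phi_m=(\phi-mw^*)^+$ is bounded by $m_0(y^*)^+$, so it belongs to $V$. Since $0\le\phi-\phi_m\le mw^*$,
$$\alpha^{-1}\langle\mu^*,\phi\rangle=(\nabla y^*+\nabla w^*,\nabla\phi_m)+(\psi^*,\phi_m)\le(f+\psi^*,\phi_m)+\frac{|\nabla\phi|_H^2}{4m}.$$
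Letting $m\to\infty$ we obtain
$$0\le\langle\mu^*,\phi\rangle\le\alpha((f+\psi^*)^+,\phi).\tag{2.7}$$
Any $\phi\in X$ with $0\le\phi\le1$ satisfies $\phi\le\min(\phi,m\psi^*)+(1+m\psi^*)^{-1}$, and
$$\langle\mu^*,(1+m\psi^*)^{-1}\rangle\le\alpha\int_\Omega\frac{\psi^*}{1+m\psi^*}\le\frac{\alpha|\Omega|}m .$$
Hence (2.7) holds for all bounded $\phi\ge0$ in $X$, and by truncation for all $\phi\ge0$. It follows that $\mu^*\in H$ and $\mu^*w^*=0$.

Now apply (2.6) with $z=\phi=-Gv$, where $0\le v\in H$. This gives $(p^*,v)\ge0$. The choice $z=\phi=G\lambda^*$ gives $\langle\lambda^*,p^*\rangle\le0$, and (2.5) follows.

(b) With $y=S\psi$ and $\lambda=f+\Delta y$, the equation $b=\mu^*-\Delta p^*$ and (2.5) yield
$$\hat J(\psi)-\hat J(\psi^*)=\tfrac12|y-y^*|_H^2+\tfrac\alpha2|\psi-\psi^*|_X^2+(\mu^*,\psi-y)+\langle\lambda,p^*\rangle .$$
All terms on the right are nonnegative.

(c) Clearly $\mu^*\neq0$. If $\mu^*>0$ a.e., then $\psi^*=y^*\in V$. Since $\alpha L\psi^*=\mu^*$ in $X^*$, the extensions by zero satisfy $\alpha(1-\Delta)\psi^*=\mu^*$ in $\mathbb R^n$. The kernel of $(1-\Delta)^{-1}$ is strictly positive, so $\psi^*>0$ a.e. in $\mathbb R^n$. This is a contradiction. □

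**Remark 2.1** Under (H1) strict complementarity always fails. Note that $\lambda^*\in H$ by (a) and [IK, Theorem 2.1]. On $\{\mu^*p^*>0\}$ we have $y^*=\psi^*$ and $\lambda^*=0$ a.e. If this set were null, then $-\Delta p^*=b\,1_{\{p^*>0\}}\ge0$, because $p^*\in H^2_{loc}(\Omega)$. Then either $p^*>0$ a.e. and $\mu^*=0$, or $p^*=0$ and $\mu^*=b$. Both cases contradict (c).

Under (H2), every $\chi\in X$ with $\chi\ge0$ satisfies
$$0<y_d-y_0\le y_d-S\chi\le y_d-S0.\tag{2.8}$$
Hence the functions $T\chi$ are nonnegative and uniformly bounded in $X$. The next result combines the convexity for unreachable targets, which goes back to Mignot [M], with the usual estimate for subgradient methods.

**Theorem 2.3** *Assume (H2). Then $(P)$ has a solution, and it satisfies (H1). For $\psi_1\ge0$ the iterates (1.3) satisfy $e_{k+1}\le Ck^{-1/2}$ if $\gamma_k=1/k$, and $\limsup e_k\le C\sqrt\gamma$ if $\gamma_k=\gamma$.*

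*Proof.* Let $\psi,\chi\in X_+$, and let $y,p,\mu$ be associated with $\psi$ by (1.2). Since $p\ge0$ and $\mu\ge0$,
$$(y_d-y,S\chi)=(\nabla p,\nabla S\chi)+\langle\mu,S\chi\rangle\le(f,p)+\int_\Omega\chi\,d\mu .$$
Equality holds for $\chi=\psi$. Indeed $\langle f+\Delta y,p\rangle=0$, and $\min(\psi-y,mG1)\in V(\mathcal I)$ for all $m$, so that $\int(\psi-y)\,d\mu=0$. Consequently
$$\hat J(\chi)\ge\hat J(\psi)+\alpha(\psi-T\psi,\chi-\psi)_X+\tfrac\alpha2|\chi-\psi|_X^2.\tag{2.9}$$
Thus $\hat J$ is convex. It is also continuous and coercive, so it has a minimizer $\psi^*$, and $y^*\le y_0<y_d$.

If $\psi^*=0$, then $p^*=Gb$, and (2.5) gives $(b,G\lambda^*)=0$. Then $\lambda^*=0$ and $y_0=y^*\le0$, contrary to (H2). So (H1) holds.

Taking $\chi=\psi^*$ in (2.9) and using Theorem 2.2(b), we find
$$(T\psi-\psi^*,\psi-\psi^*)_X\le0.\tag{2.10}$$
Therefore $e_{k+1}^2\le(1-\gamma_k)^2e_k^2+C\gamma_k^2$, which implies both estimates. □

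## 3 Proof of Theorem 1.1

For $\sigma\in V^*$ and $t>0$ put
$$a(\sigma,t)=|e^{t\Delta/2}\sigma|_H^2,\qquad E(\sigma,t)=\int_0^ta(\sigma,s)\,ds,$$
where $e^{t\Delta}$ is the Dirichlet heat semigroup on $\Omega$. Expansion in eigenfunctions shows that $a(\sigma,\cdot)$ is nonincreasing, that $E(\sigma,\infty)=|\sigma|_{V^*}^2$, and that $a(\sigma,t)\le|\sigma|_H^2$ if $\sigma\in H$. Since the semigroup preserves positivity,
$$a\Big(\sum_j\nu_j,t\Big)\ge\sum_ja(\nu_j,t)\quad\text{if all }\nu_j\ge0.\tag{3.1}$$
Discarding the off-diagonal terms of a positive kernel in this way is a familiar device in discrepancy theory [Mo].

We begin with an estimate that uses only the sign of a function and the equation on the set where it is positive. It is a difference quotient argument. On Lipschitz domains such arguments yield regularity of order $3/2$ [S], whereas here they serve to exclude any better regularity. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^n)$.

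**Lemma 3.1** *Let $0\le u\in H^1(\mathbb R^n)$ and $\varrho\in L^2(\mathbb R^n)$ satisfy*
$$\int\nabla u\cdot\nabla v=\int\varrho v\quad\text{for all }v\in H^1(\mathbb R^n)\text{ with }0\le v\le u.\tag{3.2}$$
*Let $h,\kappa>0$ with $\kappa h\le\frac12$, and put $\omega=\sup_{|x|\le h}\|\nabla u(\cdot+x)-\nabla u\|$. Then for every unit vector $\xi$,*
$$\|(\partial_\xi u-\kappa u)^+\|^2\le C\Big(\frac{\omega^2}{\kappa h}+\frac{\|\varrho\|^2}{\kappa^2}\Big),$$
*where $C$ is an absolute constant.*

*Proof.* Let $\tilde u=u(\cdot+h\xi)$, $\tilde\varrho=\varrho(\cdot+h\xi)$, $d=\tilde u-u$ and $\varepsilon=\kappa h$. Then
$$\|\nabla d\|\le\omega,\qquad\|d-h\partial_\xi u\|\le h\omega.\tag{3.3}$$
Define
$$v=(d-\varepsilon u)^+,\qquad z=d^+-v=\min(d^+,\varepsilon u),$$
$$B=\{d>\varepsilon u\},\quad B'=\{0<d\le\varepsilon u\},\quad M^2=\int_B|\nabla u|^2,\quad I=\int_B\nabla u\cdot\nabla d .$$
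Since $0\le v\le\tilde u$, we may test the equation for $\tilde u$ with $v$. Using $\nabla v=1_B(\nabla d-\varepsilon\nabla u)$ we obtain
$$(1-\varepsilon)I=\varepsilon M^2-\int_B|\nabla d|^2+\int\tilde\varrho v,$$
and hence
$$\varepsilon M^2-I\le2\omega^2+2\|\varrho\|\,\|v\|.\tag{3.4}$$

Since $0\le z\le\min(u,\tilde u)$, the function $z$ is admissible in the equations for both $u$ and $\tilde u$. Its gradient is $1_{B'}\nabla d+\varepsilon1_B\nabla u$. Subtracting the two equations gives
$$\int_{B'}|\nabla d|^2+\varepsilon I=\int(\tilde\varrho-\varrho)z\le h\|\varrho\|\,\|\nabla z\|.\tag{3.5}$$
Adding $\varepsilon$ times (3.4) to (3.5), we find
$$\|\nabla z\|^2=\int_{B'}|\nabla d|^2+\varepsilon^2M^2\le h\|\varrho\|\,\|\nabla z\|+2\varepsilon\big(\omega^2+\|\varrho\|\,\|v\|\big).$$
By (3.3) we have $\|v\|\le\|1_Bd\|\le h(M+\omega)$. Young's inequality now gives
$$M^2\le\frac{\|\nabla z\|^2}{\varepsilon^2}\le\frac{\|\varrho\|^2}{\kappa^2}+\frac{4\omega^2}\varepsilon+\frac{4\|\varrho\|}\kappa(M+\omega).$$
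Thus $M^2\le C(\omega^2/\varepsilon+\|\varrho\|^2/\kappa^2)$. Finally, $\|(\partial_\xi u-\kappa u)^+\|\le\|v\|/h+\omega\le M+2\omega$. □

The balayage $\mu_O(\beta)$ equals $\beta$ for $O=\emptyset$ and $0$ for $O=\Omega$. To stay away from these two cases, we call the pair $(O,\beta)$ *$\delta$-proper* if
$$|p_O(\beta)|_H\ge\delta\quad\text{and}\quad|G\beta-p_O(\beta)|_H\ge\delta .$$

**Theorem 3.2** *Let $\mathcal B$ be a bounded set of nonnegative functions in $H$, and let $\delta>0$. There exist $c_0,t_0>0$ such that every $\delta$-proper pair $(O,\beta)$ with $\beta\in\mathcal B$ satisfies*
$$E(\mu_O(\beta),t)\ge c_0\sqrt t\quad\text{for }0<t\le t_0 .$$

*Proof.* Otherwise there are $\delta$-proper pairs $(O_i,\beta_i)$ with $\beta_i\in\mathcal B$, associated $p_i,\mu_i$, and numbers $h_i\to0$ such that
$$E_i:=E(\mu_i,h_i^2)=o(h_i).$$
Passing to a subsequence, we may assume that $\beta_i\rightharpoonup\beta$ in $H$, and that $p_i\to p$ weakly in $V$, strongly in $H$ and a.e. Then
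$$0\le p\le G\beta,\qquad p\ne0,\qquad p\neq G\beta.\tag{3.6}$$
We shall prove that
$$-\Delta p\ge\beta\,1_{\{p>0\}}\quad\text{in }\Omega.\tag{3.7}$$
Then $p$ is superharmonic, and hence positive a.e. in the connected set $\Omega$. So (3.7) gives $p\ge G\beta$, which contradicts (3.6).

*Localization.* Fix $\zeta,\eta\in C_c^\infty(\Omega)$ with values in $[0,1]$ and with $\eta=1$ near the support of $\zeta$. The functions $u_i=\eta p_i$ satisfy (3.2) with
$$\varrho_i=\eta\beta_i-2\nabla\eta\cdot\nabla p_i-p_i\Delta\eta,$$
and $\|\varrho_i\|$ is bounded.

Write $p_i=p_i'-v_i$, where $p_i'=G(\beta_i-e^{h_i^2\Delta}\mu_i)$ and $v_i=G(\mu_i-e^{h_i^2\Delta}\mu_i)$. Expansion in eigenfunctions gives
$$|v_i|_V^2\le E_i,\qquad|e^{h_i^2\Delta}\mu_i|_H^2\le E_i/h_i^2,\qquad|p_i'|_V\le C .$$
Thus the norm of $\eta p_i'$ in $H^2(\mathbb R^n)$ is at most $C(1+E_i^{1/2}/h_i)$. The modulus $\omega_i$ of Lemma 3.1, formed with $u_i$ and $h_i$, therefore satisfies
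$$\omega_i^2\le C(E_i+h_i^2)=o(h_i).$$
Choose integers $N_i\to\infty$ so slowly that $4^{N_i}h_i\le\frac12$ and $4^{N_i}\omega_i^2\le h_i$ for large $i$. Lemma 3.1 yields
$$\|(\pm\partial_lu_i-\kappa u_i)^+\|^2\le C\kappa^{-2}\quad\text{for }0<\kappa\le4^{N_i},\quad l=1,\dots,n.\tag{3.8}$$

*A level with small flux.* Among the numbers $2^{-m}$, $N_i<m\le2N_i$, there is one, say $s_i$, for which $Z_i=\{s_i<p_i<2s_i\}$ has measure at most $|\Omega|/N_i$. We use (3.8) with $\kappa^2=\sqrt{N_i}/s_i\le16^{N_i}$. Since $u_i=p_i$ near the support of $\zeta$,
$$\frac1{s_i}\int_{Z_i}\zeta|\nabla p_i|^2\le\frac C{s_i}\big(\kappa^2s_i^2|Z_i|+\kappa^{-2}\big)\le\frac C{\sqrt{N_i}}\to0.\tag{3.9}$$

*Passage to the limit.* Let $\rho_i(r)=\min(1,(r/s_i-1)^+)$, and let $\Theta_i$ be its primitive with $\Theta_i(0)=0$. Then $|\Theta_i(r)-r|\le2s_i$ for $r\ge0$. Testing (2.2) with $\zeta\rho_i(p_i)\in V(O_i)$ gives
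$$\int_\Omega\beta_i\,\zeta\,\rho_i(p_i)=\frac1{s_i}\int_{Z_i}\zeta|\nabla p_i|^2-\int_\Omega\Theta_i(p_i)\,\Delta\zeta .$$
By (3.9) the right side tends to $-\int p\,\Delta\zeta$. The integrand on the left is nonnegative, and $\rho_i(p_i)\to1$ boundedly a.e. on $\{p>0\}$. So the lower limit of the left side is at least $\int_{\{p>0\}}\beta\zeta$. This proves (3.7). □

From now on assume (H1). Fix $\underline b\le\bar b$ in $H$ with $\underline b>0$ a.e., and let
$$\mathcal B=\{\beta\in H:\underline b\le\beta\le\bar b\}.$$
For quasi-open sets $O_j$, functions $\beta_j\in\mathcal B$ and weights $\theta_j\ge0$ with $\sum_{j=1}^N\theta_j=1$, put
$$\nu_j=\mu_{O_j}(\beta_j),\qquad\sigma_k=\sum_{j=1}^k\theta_j(\nu_j-\mu^*),\quad0\le k\le N .$$

**Theorem 3.3** *There exist $\delta,c>0$, depending only on $\Omega$, $\mathcal B$ and $\mu^*$, such that the following holds. Let $\mathcal P$ be the set of those $j$ for which $(O_j,\beta_j)$ is $\delta$-proper.*

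*(a) If $|\sigma_N|_{V^*}\le\delta$, then $\sum_{j\in\mathcal P}\theta_j\ge\delta$.*

*(b) $|\sigma_N|_{V^*}\ge c\sum_{j\in\mathcal P}\theta_j^2$ and $|\sigma_N|_{V^*}\ge c/N$.*

*(c) $\max_{k\le N}|\sigma_k|_{V^*}\ge c\sqrt{\log(N+1)}/N$.*

*Proof.* (a) Suppose that (a) fails for a sequence $\delta\to0$. The terms with $j\in\mathcal P$ then contribute $O(\delta)$ to $\sum\theta_jG\nu_j$ in $H$. For every other $j$, the function $G\nu_j=G\beta_j-p_{O_j}(\beta_j)$ lies within $\delta$ of $G\beta_j$ or of $0$. Since $\mathcal B$ is convex, $G\mu^*$ is a limit in $H$ of functions $G(\vartheta\beta)$ with $\vartheta\in[0,1]$ and $\beta\in\mathcal B$. By weak compactness $\mu^*$ is itself of the form $\vartheta\beta$. This contradicts Theorem 2.2(c).

(b) Fix $\delta$ as in (a), and take $c_0,t_0$ from Theorem 3.2. Put
$$m=|\mu^*|_H,\qquad W=\sum_{j\in\mathcal P}\theta_j^2\le1,\qquad Q(t)=\sum_{j=1}^N\theta_j^2a(\nu_j,t).$$
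Then
$$\int_0^tQ\ge c_0W\sqrt t\quad\text{for }t\le t_0.\tag{3.10}$$
By (3.1) we have $Q(t)\le a(\sigma_N+\mu^*,t)\le2a(\sigma_N,t)+2m^2$. Integration gives
$$2|\sigma_N|_{V^*}^2\ge c_0W\sqrt t-2m^2t .$$
Taking for $\sqrt t$ a small fixed multiple of $W$ proves the first inequality.

If $|\sigma_N|_{V^*}>\delta$, then the second inequality and (c) are trivial. Otherwise (a) and the Cauchy–Schwarz inequality give $W\ge\delta^2/N$. This proves the second inequality, and we may assume $W\ge\delta^2/N$ in the proof of (c).

(c) Let $D=\max_k|\sigma_k|_{V^*}$. By (b) with $N=1$ we have $|\nu_j-\mu^*|_{V^*}\ge c$, and hence $\theta_j\le CD$ for all $j$. Put $\tau_j=\theta_1+\dots+\theta_j$ and
$$\sigma(s)=\sum_{\tau_j\le s}\theta_j\nu_j-\min(s^+,1)\,\mu^*,\qquad s\in\mathbb R .$$
Each $\sigma(s)$ differs from some $\sigma_k$ by a multiple of $\mu^*$ with coefficient at most $\max_j\theta_j$. Therefore $|\sigma(s)|_{V^*}\le CD$, and
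$$A(t):=\int_{-1}^2a(\sigma(s),t)\,ds\quad\text{satisfies}\quad\int_0^\infty A(t)\,dt\le CD^2 .$$

For $0<r\le1$, inequality (3.1) gives
$$\sum_{s<\tau_j\le s+r}\theta_j^2a(\nu_j,t)\le3\big(a(\sigma(s+r),t)+a(\sigma(s),t)+r^2m^2\big).$$
We integrate over $s\in(-1,1)$. Each $j$ is counted on an interval of length $r$, so that
$$rQ(t)\le6A(t)+6m^2r^2.\tag{3.11}$$

We now let the length of the window depend on the scale:
$$r(t)=\varepsilon\min\Big(1,\frac1{N\sqrt t}\Big),\qquad0<\varepsilon\le1 .$$
Since $r$ is nonincreasing, (3.10) and integration by parts give
$$\int_0^{t_0}rQ\,dt\ge\frac{c_0\delta^2}2\int_0^{t_0}\frac{r}{N\sqrt t}\,dt\ge\frac{c_0\delta^2}{2\varepsilon}\int_0^{t_0}r^2\,dt .$$
Fix $\varepsilon$ such that $c_0\delta^2/(2\varepsilon)\ge6m^2+1$. For $t_0N^2\ge1$, integration of (3.11) yields
$$CD^2\ge\int_0^{t_0}r^2\,dt=\frac{\varepsilon^2}{N^2}\big(1+\log(t_0N^2)\big).$$
This proves (c) for large $N$. The finitely many remaining $N$ are covered by (b). □

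*Proof of Theorem 1.1.* Let $\mathcal I_k=\{S\psi_k<\psi_k\}$ and $\nu_k=\mu_{\mathcal I_k}(b)$. By linearity of the balayage, (1.3) can be written as
$$\gamma_k(\nu_k-\mu^*)=\alpha L(\psi_{k+1}-\psi_k)+\gamma_k\alpha L(\psi_k-\psi^*)+\gamma_k\,\mu_{\mathcal I_k}(S\psi_k-y^*).\tag{3.12}$$
By (2.1) and Lemma 2.1 the last two terms have norm at most $C\gamma_ke_k$ in $V^*$. The first term on the right telescopes. With $\Gamma=\sum_{k=1}^N\gamma_k$ we obtain
$$\max_{l\le N}\Big|\sum_{k=1}^l\gamma_k(\nu_k-\mu^*)\Big|_{V^*}\le C(1+\Gamma)\max_{k\le N+1}e_k .$$
Theorem 3.3(c), with $\mathcal B=\{b\}$ and $\theta_k=\gamma_k/\Gamma$, gives (1.5). Applying (1.5) to arbitrarily late blocks of $N=\lceil1/\gamma\rceil$ steps gives (1.6). □

## 4 Proof of Theorem 1.2

Assume (H2). We prove the lower bounds first. Take $\underline b=y_d-y_0$ and $\bar b=y_d-S0$. By (2.8), each $\alpha LT\chi$ with $\chi\ge0$ is a measure admitted in Theorem 3.3. Part (b) of that theorem gives the lower bound in (a).

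For a sequence (1.4), identity (3.12) holds with $\nu_k=\alpha LT\chi_k$ and without its last term. Hence (1.5) holds for every block of consecutive steps. This gives the lower bound in (c).

For (b), suppose that $e_k\le\varepsilon\sqrt{\log k}/k$ for all $k\ge K_0\ge2$. Apply (1.5) to the steps $K\le k<2K$. If $\varepsilon$ is smaller than a constant depending only on the data, we obtain $\sum_{K\le k<2K}\gamma_k\le\frac1{10}$, and therefore
$$\prod_{K\le k<2K}(1-\gamma_k)\ge\tfrac9{10}\quad\text{for all }K\ge K_0.\tag{4.1}$$
The obstacle $y_0^++1$ has inactive set $\Omega$, so that $\psi_1=0=T(y_0^++1)$. Thus every $\psi_k$ is a convex combination of elements $T\chi$.

Fix $K\ge K_0$ so large that $|\alpha L\psi_K-\mu^*|_{V^*}\le\delta$. By Theorem 3.3(a), the combination representing $\psi_K$ contains a $\delta$-proper term with some weight $\theta>0$. By (4.1), this term still has weight at least $(9/10)^l\theta$ at step $2^lK$. Theorem 3.3(b) gives
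$$e_{2^lK}\ge c\,\theta^2(81/100)^l .$$
This contradicts $e_{2^lK}=O(2^{-l}\sqrt l)$, and the lower bound in (b) follows.

For the upper bounds we write $\psi^*$ as an average of directions whose inactive sets are nested. These sets form a Hele-Shaw flow, described by obstacle problems as in [EJ].

**Lemma 4.1** *There are obstacles $0\le\chi^t\in X$, $t\in[0,1]$, such that $\Phi(t)=T\chi^t-\psi^*$ satisfies $\int_0^1\Phi(t)\,dt=0$ and*
$$\sum_i|\Phi(t_i)-\Phi(s_i)|_X^2\le C_1\quad\text{whenever }s_1\le t_1\le s_2\le t_2\le\cdots.\tag{4.2}$$

*Proof.* Let $u_t$ minimize $\frac12|u|_V^2-(tb-\mu^*,u)$ over $0\le u\in V$. The map $t\mapsto u_t$ is nondecreasing and Lipschitz continuous into $V$. By (2.5) we have $u_0=0$ and $u_1=p^*$. The Lewy–Stampacchia inequality [T] states that the multiplier $\pi_t=-\Delta u_t-tb+\mu^*$ satisfies
$$0\le\pi_t\le(\mu^*-tb)^+ .$$
Since $\pi_tu_t=0$ and $\mu^*w^*=0$, the function $\pi_t$ vanishes a.e. on
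$$O_t=\{w^*+u_t>0\}.$$
These sets increase with $t$.

Put $\chi^t=\psi^*+u_t$. As $0\le u_t\le p^*$, the measure $\lambda^*$ is concentrated on $\{\chi^t=y^*\}$. Hence $S\chi^t=y^*$, the inactive set of $\chi^t$ is $O_t$, and
$$\alpha LT\chi^t=\mu_{O_t}(b)=:\nu_t .$$

For arbitrary signs let $\sigma=\sum_i\pm(\nu_{t_i}-\nu_{s_i})$. The functions $p_{O_t}(b)$ are the projections of $Gb$ onto increasing subspaces, so their increments are orthogonal in $V$. Thus $|\sigma|_{V^*}\le|Gb|_V$. For harmonic $q\ge0$ in $X$, the monotonicity (2.3) gives $|\langle\sigma,q\rangle|\le(b,q)$. By (2.4) we conclude that $|\sigma|_{X^*}\le C$. Averaging $|\sigma|_{X^*}^2$ over all signs gives (4.2). In particular $\Phi$ is bounded and continuous off a countable set, and hence integrable.

Let $t\in(0,1)$ be a point at which the derivative $\dot u_t$ exists in $V$. The left difference quotients belong to $V(O_t)$, and so does $\dot u_t$. For $s>t$ both $\pi_s$ and $\pi_t$ vanish a.e. on $O_t$, so that
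$$(\nabla(u_s-u_t),\nabla v)=(s-t)(b,v)\quad\text{for }v\in V(O_t).$$
Thus $\dot u_t=p_{O_t}(b)$ for a.e. $t$, and $p^*=\int_0^1p_{O_t}(b)\,dt$. This means that $\mu^*=\int_0^1\nu_t\,dt$ on $V$. By monotone convergence with $\min(q,mG1)$ the identity extends to harmonic $q\ge0$, and by (2.4) to $X$. □

It remains to choose and order the parameters $t$. We use stratified sampling and repeated halving, two standard tools of discrepancy theory [Ma].

*Sampling.* Let $t_i$ be independent and uniformly distributed in $(\frac{i-1}N,\frac iN)$ for $1\le i\le N$, and let $t_i'$ be independent copies. The sum $R=\sum_i\Phi(t_i)$ has mean zero, and by (4.2)
$$\mathbb E|R|_X^2=\tfrac12\,\mathbb E\sum_i|\Phi(t_i)-\Phi(t_i')|_X^2\le C_1 .$$
Hence for every $z\in X$ there are $t_1,\dots,t_N$ with
$$\Big|z+\sum_{i=1}^N\Phi(t_i)\Big|_X^2\le|z|_X^2+C_1.\tag{4.3}$$
The case $z=0$ is the upper bound in (a).

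*Ordering.* Consider a block of $2^l$ parameters, $l\ge1$. Let $z$ and $z'$ be the values of the running sum of the $\Phi(t)$ before and after the block. Sort the parameters, pair off neighbours, and send one member of each pair to the first half of the block, independently and at random. The running sum after the first half is
$$\frac{z+z'}2+\frac12\sum_i\pm\big(\Phi(t_{2i})-\Phi(t_{2i-1})\big).$$
By (4.2), for some choice of signs its squared norm is at most $\max(|z|_X^2,|z'|_X^2)+C_1$. Repeating this in both halves, we obtain an ordering in which all running sums within the block have squared norm at most
$$\max(|z|_X^2,|z'|_X^2)+lC_1.\tag{4.4}$$

For (b), choose successive blocks of lengths $1,2,4,\dots$ by (4.3), and order each of them by (4.4). The resulting sequence satisfies
$$\Big|\sum_{j=1}^k\Phi(t_j)\Big|_X^2\le(2l+1)C_1\quad\text{for }2^l\le k<2^{l+1}.$$
With $\chi_k=\chi^{t_k}$ and $\gamma_k=1/k$ we have $\psi_{k+1}-\psi^*=\frac1k\sum_{j\le k}\Phi(t_j)$. This gives the upper bound in (b).

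For (c), take $N=2^l\in[1/\gamma,2/\gamma)$. Choose one block by (4.3) with $z=0$, order it by (4.4), and repeat it periodically. Any $m$ consecutive terms $\Phi(t_j)$ then have a sum of norm at most $C(\sqrt{l+1}+m/N)$. With $\chi_k=\chi^{t_k}$,
$$\psi_{k+1}-\psi^*=(1-\gamma)^k(\psi_1-\psi^*)+\gamma\sum_{i=0}^{k-1}(1-\gamma)^i\Phi(t_{k-i}).$$
Summation by parts yields
$$\limsup_{k\to\infty}e_k\le C\gamma^2\sum_{m\ge1}(1-\gamma)^{m-1}\Big(\sqrt{l+1}+\frac mN\Big)\le C\gamma\sqrt{\log(2/\gamma)} .$$
This completes the proof of Theorem 1.2. □

**Remark 4.1** Under (H2) the map $T$ does not even have approximate fixed points among the nonnegative obstacles. By (2.10) and Theorem 1.2(a) with $k=1$,
$$|T\psi-\psi|_X\ge|T\psi-\psi^*|_X\ge c\quad\text{for all }\psi\ge0 .$$
For fixed $\gamma$ and $\psi_1\ge0$ the sequence (1.3) therefore has no limit in $X$.

## 5 Some examples

**Example 1** Let $\Omega$ lie in the slab $0<x_1<1$, and let $f>0$ and $y_d>f/8$ be constants. Then $0<y_0\le\frac f2x_1(1-x_1)<y_d$, so (H2) holds. Theorems 1.1 and 1.2 thus apply for every $\alpha>0$, for instance on the unit interval or the unit square with $f=10$ and $y_d=2$.

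**Example 2** Let $\Omega=(0,1)$, $\beta=1$ and $O=(0,s)$ with $0<s<1$. Then
$$\mu_O(\beta)=\tfrac s2\,\delta_s+1_{(s,1)},$$
and $E(\mu_O(\beta),t)$ is of exact order $\sqrt t$ as $t\to0$. So the exponent in Theorem 3.2 cannot be improved. The example also displays the mechanism behind the lower bounds: an atom at the free boundary produces a kink in $T\psi$, whereas $\psi^*\in H^2(0,1)$.

**Example 3** For the scheme (1.4), Theorem 1.2(b) needs some restriction on the initial value. Take $\psi_1=2\psi^*$ and $\chi_k=y_0^++1$. Then $\psi_{k+1}=2\prod_{j\le k}(1-\gamma_j)\,\psi^*$, and this sequence can approach $\psi^*$ arbitrarily fast.

**Example 4** In [IK, Examples 1 and 2] the algorithm is also run with obstacles in $V$, and it finds solutions for which all of $\Omega$ is active. Our theorems do not cover this setting. When $p^*=0$ one has $\mu^*=y_d-y^*$, which is itself the balayage for $O=\emptyset$. Without the Dirichlet condition, and under (H1), this case is excluded by Theorem 2.2(c).
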